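# A short proof of strong convergence for hybrid viscosity methods in 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a sunny nonexpansive retract of a real 2-uniformly smooth Banach space, with $C$ closed and convex. Latif, Al-Mazrooei, Bin Dehaish and Yao proved four strong convergence theorems for systems of variational inequalities on $C$ with inverse-strongly accretive operators. We give a short proof of their main theorem under its original assumptions on the operators and parameters. One descent step shows that the asymptotic radius of the whole implicit net is zero, so no Banach limit or comparison of cluster points is needed. The required fixed point theorem is proved directly from the smoothness inequality, without normal structure or Zorn's lemma. Their other three theorems follow, and weak sequential continuity of the duality mapping is not needed for any of them.

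**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** system of variational inequalities; viscosity approximation; asymptotic center; sunny nonexpansive retraction; uniform smoothness

## 1 Introduction

Throughout, $X$ is a real Banach space that is 2-uniformly smooth. This means that $\frac12(\|x+y\|+\|x-y\|)-1$ is bounded by a constant multiple of $\|y\|^2$ when $\|x\|=1$. Such a space is reflexive. For each $x\in X$ there is exactly one $J(x)\in X^*$ with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$, and this duality mapping $J$ is odd and uniformly norm continuous on bounded sets. The smoothness constant $\kappa>0$ is the constant in Xu's inequality [1],

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+2\kappa^2\|y\|^2,\qquad x,y\in X.\tag{1.1}$$

These facts, elementary functional analysis and Banach's contraction principle are all that we quote in the proofs.

A mapping is *nonexpansive* if it is 1-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. A retraction $R$ is *sunny* if $R(Rx+s(x-Rx))=Rx$ whenever $s\ge0$ and the left side is defined. We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence.

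**Definition 1.1** Let $C\subset X$ and $A:C\to X$. For $x,y\in C$ write $d=x-y$ and $a=Ax-Ay$. We call $A$

(i) *$\alpha$-strongly accretive*, where $\alpha\in(0,1)$, if always $\langle a,J(d)\rangle\ge\alpha\|d\|^2$;

(ii) *$\beta$-inverse-strongly accretive*, where $\beta>0$, if always $\langle a,J(d)\rangle\ge\beta\|a\|^2$;

(iii) *$\lambda$-strictly pseudocontractive*, where $\lambda\in(0,1)$, if always $\langle a,J(d)\rangle\le\|d\|^2-\lambda\|d-a\|^2$.

The following assumptions hold in the whole paper.

**(H)** The set $C\subset X$ is nonempty, closed and convex, and $\Pi$ is a sunny nonexpansive retraction of $X$ onto $C$. For $i=1,2$, the mapping $B_i:C\to X$ is $\alpha_i$-inverse-strongly accretive and $0\le\mu_i\le\alpha_i/\kappa^2$. The mapping $F:C\to X$ is $\alpha$-strongly accretive and $\lambda$-strictly pseudocontractive, with $\alpha+\lambda\ge1$.

Yao et al. [2] and Latif et al. [3] seek $(x^*,y^*)\in C\times C$ such that

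$$\begin{cases}\langle\mu_1B_1y^*+x^*-y^*,J(x-x^*)\rangle\ge0,\\ \langle\mu_2B_2x^*+y^*-x^*,J(x-y^*)\rangle\ge0,\end{cases}\qquad x\in C.\tag{1.2}$$

Put

$$G=\Pi(I-\mu_1B_1)\Pi(I-\mu_2B_2),\qquad \Omega=\{x\in C:Gx=x\}.$$

The solutions of (1.2) are the pairs $(x^*,\Pi(I-\mu_2B_2)x^*)$ with $x^*\in\Omega$; see [3, Lemma 3.1]. The theorems of [3] are statements about $\Omega$, so this correspondence is not used below.

The main theorem of [3], Theorem 3.1 there and here, extends Reich's theorem [4] on the path $x_t=tu+(1-t)Gx_t$ and Xu's viscosity version of it [5]. The proof in [3] uses Banach limits. The simplest earlier proof of Reich's theorem known to us is that of Morales [6], presented by Kohlenbach and Sipoş in [7, Section 3]. It minimizes $\limsup_n\|x_{t_n}-\cdot\|$ and quotes the fixed point property of uniformly smooth spaces, due to Baillon [8], to find a minimizer fixed by $G$. It then derives a first-order condition along a subsequence, proves that the subsequence converges, and shows that different subsequences have the same limit. Suzuki's reduction [9] passes from there to the viscosity path.

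We keep the idea of a fixed minimizer and simplify the argument in two places.

First, we take the upper limit over the whole net. Moving the fixed minimizer a step of size $s$ multiplies the minimum by $1-2s(1-\rho)$, up to an error $O(s^2)$. The minimum is therefore zero, and this is the required convergence. The step replaces all three subsequence arguments, and it covers the contraction and the perturbation by $F$ as well (Proposition 3.1).

Second, the fixed point property follows from one symmetric use of (1.1) and a geometric series (Lemma 2.3). The iteration of asymptotic centers used there comes from Domínguez Benavides and Lorenzo Ramírez [10]. A shrinking estimate for such centers in uniformly smooth spaces is due to Domínguez Benavides and Gavira [11]; our contribution is its short derivation from (1.1). The fixed point property has recently been announced for all reflexive spaces [12], but we do not use that result.

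The main theorem needs only Lemmas 2.1–2.3 and Proposition 3.1. We also prove the other three theorems of [3], with their original numbering. The passage to the explicit schemes follows the standard method of [5, 13]. Theorems 3.2 and 4.2 omit the weak sequential continuity of $J$ assumed in [3], and Theorem 4.1 omits one parameter condition. We claim no priority for these by-products; see [14] for a related scheme without weak continuity in spaces that are also uniformly convex.

## 2 Preliminaries

The first lemma collects standard computations; compare [2, 3].

**Lemma 2.1** *Under* (H) *the following hold.*

(i) *$\|\Pi x-y\|^2\le\langle x-y,J(\Pi x-y)\rangle$ for $x\in X$ and $y\in C$.*

(ii) *$G:C\to C$ is nonexpansive.*

(iii) *$I-F$ is Lipschitz with constant $\sqrt{(1-\alpha)/\lambda}\le1$.*

*Proof* (i) For $0<s\le1$, since $\Pi$ is sunny and nonexpansive, (1.1) gives

$$\|\Pi x-y\|^2\le\|\Pi x+s(x-\Pi x)-y\|^2\le\|\Pi x-y\|^2+2s\langle x-\Pi x,J(\Pi x-y)\rangle+O(s^2).$$

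Hence $\langle x-\Pi x,J(\Pi x-y)\rangle\ge0$, which is (i).

(ii) With $d=x-y$ and $a=B_ix-B_iy$, (1.1) gives $\|d-\mu_ia\|^2\le\|d\|^2-2\mu_i(\alpha_i-\kappa^2\mu_i)\|a\|^2\le\|d\|^2$. So each factor of $G$ is nonexpansive.

(iii) With $a=Fx-Fy$, we have $\lambda\|d-a\|^2\le\|d\|^2-\langle a,J(d)\rangle\le(1-\alpha)\|d\|^2$. □

Call $K\subset C$ *invariant* if it is nonempty, closed and convex and $G(K)\subset K$. Call a sequence or net $\{x_i\}\subset C$ *almost fixed* if it is bounded and $x_i-Gx_i\to0$. For such a net put

$$\varphi(v)=\limsup_i\|x_i-v\|^2,\qquad v\in X.\tag{2.1}$$

The set of minimizers of $\varphi$ on $K$ is the *asymptotic center* of $\{x_i\}$ in $K$.

**Lemma 2.2** *The asymptotic center of an almost fixed net in an invariant set is bounded and invariant.*

*Proof* The function $\varphi$ is convex, continuous and coercive. By reflexivity, its minimizers on the given set form a nonempty bounded closed convex set. Since $\|x_i-Gv\|\le\|x_i-Gx_i\|+\|x_i-v\|$, we have $\varphi(Gv)\le\varphi(v)$. So $G$ maps minimizers to minimizers. □

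**Lemma 2.3** *Every bounded invariant set $K$ contains a point of $\Omega$.*

*Proof* Fix $s\in(0,1)$ with $4\kappa^2s\le1$, and put $c=(1+s)^{-1/2}<1$.

Let $A\subset K$ be invariant and let $a\in A$. The fixed points $y_n\in A$ of the contractions $x\mapsto\frac1na+(1-\frac1n)Gx$ form an almost fixed sequence. Passing to a subsequence, assume $y_n\rightharpoonup u\in A$. Let $\varphi$ be the function (2.1) of this sequence, let $r\ge0$ satisfy $r^2=\min_K\varphi$, and let $A'$ be the asymptotic center in $K$. We claim that

$$\|v-u\|\le cr\qquad\text{for all }v\in A'.\tag{2.2}$$

Put $b=v-u$. Adding two instances of (1.1) gives

$$\|y_n-v-sb\|^2+\|y_n-v+sb\|^2\le2\|y_n-v\|^2+4\kappa^2s^2\|b\|^2.$$

The first term has lower limit at least $(1+s)^2\|b\|^2$, because $y_n-v-sb\rightharpoonup-(1+s)b$. The second has upper limit at least $r^2$, because $v-sb\in K$. Hence

$$(1+s)^2\|b\|^2+r^2\le2r^2+s\|b\|^2.$$

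So $(1+s)\|b\|^2\le r^2$, which is (2.2).

By Lemma 2.2 we may iterate, with $A_0=K$ and $A_{k+1}=A_k'$. Let $u_k\in A_k$ and $r_k$ be the weak limit and radius obtained at stage $k$. By (2.2), $A_{k+1}$ lies in the closed ball of radius $cr_k$ about $u_k\in K$. This ball therefore contains the sequence chosen at stage $k+1$, so $r_{k+1}\le cr_k$. It also contains $u_{k+1}$ and $Gu_{k+1}$. Thus $\{u_k\}$ is Cauchy and $u_k-Gu_k\to0$. Its limit belongs to $K\cap\Omega$. □

The next two lemmas are needed only in Section 4. The first is from [15]. The second is a form of the results of Ishikawa [16] and Suzuki [17].

**Lemma 2.4** *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nc_n+g_n$. Suppose that $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup c_n\le0$, $g_n\ge0$ and $\sum g_n<\infty$. Then $s_n\to0$.*

*Proof* Given $\varepsilon>0$, choose $N$ with $c_n\le\varepsilon$ for $n\ge N$ and $\sum_{k\ge N}g_k\le\varepsilon$. By induction,

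$$s_n\le s_N\prod_{k=N}^{n-1}(1-a_k)+\varepsilon+\sum_{k=N}^{n-1}g_k\qquad(n\ge N).$$

The product tends to zero, so $\limsup s_n\le2\varepsilon$. □

**Lemma 2.5** *Let $\{x_n\}\subset C$ be bounded and let $x_{n+1}=b_nx_n+(1-b_n)Gx_n+o(1)$, where $b_n\in[0,1]$ and $0<\liminf b_n\le\limsup b_n<1$. Then $\{x_n\}$ is almost fixed.*

*Proof* Put $d_n=x_n-Gx_n$ and $r=\limsup\|d_n\|$. We have

$$x_n-x_{n+1}=(1-b_n)d_n+o(1),\qquad d_{n+1}=b_nd_n+(Gx_n-Gx_{n+1})+o(1).$$

Hence $\|d_{n+1}-b_nd_n\|\le(1-b_n)r+o(1)$. Uniformly for $j$ in the unit ball of $X^*$, this gives

$$b_n\bigl(r-\langle d_n,j\rangle\bigr)\le r-\langle d_{n+1},j\rangle+o(1).$$

Choose $n_k\to\infty$ and $\|j_k\|\le1$ with $\langle d_{n_k},j_k\rangle\to r$. Since $\liminf b_n>0$, induction on $i$ gives $\langle d_{n_k-i},j_k\rangle\to r$ for each fixed $i\ge0$. Summing $N$ consecutive increments, we obtain

$$\operatorname{diam}\{x_n\}\ge\liminf_k\langle x_{n_k-N}-x_{n_k},j_k\rangle\ge Nr\,(1-\limsup_n b_n).$$

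As $N$ is arbitrary, $r=0$. □

## 3 Implicit iterative schemes

Both implicit schemes of [3] are cases of the following statement.

**Proposition 3.1** *Assume* (H), *and let $h:C\to X$ be a $\rho$-contraction. For $t\in(0,1)$ let $x_t\in C$ and $e_t\in X$ satisfy*

$$x_t=\Pi\bigl(th(x_t)+(1-t)Gx_t+te_t\bigr),\qquad\|e_t\|\le\varepsilon_t(1+\|x_t\|),\tag{3.1}$$

*where $\varepsilon_t\to0$ as $t\to0^+$. Then $\Omega\ne\emptyset$ if and only if $\limsup_{t\to0^+}\|x_t\|<\infty$. In that case $x_t$ converges strongly, as $t\to0^+$, to the unique $q\in\Omega$ with*

$$\langle q-h(q),J(q-p)\rangle\le0\qquad\text{for all }p\in\Omega.\tag{3.2}$$

*Proof* Let $y\in C$. Lemma 2.1(i) and the bound $\|Gx_t-y\|\le\|x_t-y\|+\|Gy-y\|$ give

$$\|x_t-y\|^2\le t\langle h(x_t)-y,J(x_t-y)\rangle+(1-t)\|x_t-y\|^2+\bigl(\|Gy-y\|+t\|e_t\|\bigr)\|x_t-y\|.$$

That is,

$$\langle x_t-h(x_t),J(x_t-y)\rangle\le\bigl(t^{-1}\|Gy-y\|+\|e_t\|\bigr)\|x_t-y\|.\tag{3.3}$$

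For $y=p\in\Omega$, the contraction property of $h$ turns this into

$$(1-\rho)\|x_t-p\|^2\le\langle h(p)-p,J(x_t-p)\rangle+\|e_t\|\,\|x_t-p\|.\tag{3.4}$$

If $\Omega\neq\emptyset$, then $(1-\rho)\|x_t-p\|\le\|h(p)-p\|+\varepsilon_t(1+\|x_t\|)$ by (3.4). So $x_t$ is bounded for small $t$.

Conversely, suppose that $x_t$ is bounded for small $t$. Then $e_t\to0$ and

$$\|x_t-Gx_t\|\le t\|h(x_t)-Gx_t+e_t\|\to0.$$

Put $\varphi(v)=\limsup_{t\to0^+}\|x_t-v\|^2$. By Lemmas 2.2 and 2.3, some $q\in\Omega$ minimizes $\varphi$ on $C$. In particular $\Omega\ne\emptyset$. The point $q$ even minimizes $\varphi$ on $X$, since $\|x_t-\Pi v\|\le\|x_t-v\|$.

Let $w=h(q)-q$ and $0<s\le\frac12$. By (1.1), and then (3.4) with $p=q$,

$$\begin{aligned}\|x_t-q-sw\|^2&\le\|x_t-q\|^2-2s\langle w,J(x_t-q)\rangle+2\kappa^2s^2\|w\|^2\\&\le\bigl(1-2s(1-\rho)\bigr)\|x_t-q\|^2+2\kappa^2s^2\|w\|^2+o(1)\end{aligned}$$

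as $t\to0^+$. Taking upper limits yields

$$\varphi(q)\le\varphi(q+sw)\le\bigl(1-2s(1-\rho)\bigr)\varphi(q)+2\kappa^2s^2\|w\|^2.$$

Thus $(1-\rho)\varphi(q)\le\kappa^2s\|w\|^2$ for all small $s>0$. So $\varphi(q)=0$, which says that $x_t\to q$.

Letting $t\to0^+$ in (3.3) with $y=p\in\Omega$ gives (3.2). If $q'$ is another solution, adding the inequalities for $q$ and $q'$ gives $(1-\rho)\|q-q'\|^2\le0$. □

We can now prove the main theorem.

**Theorem 3.1** *Assume* (H). *Let $f:C\to C$ be a $\rho$-contraction, and let $\theta_t\in[0,1)$ satisfy $\theta_t/t\to0$ as $t\to0^+$. For each $t\in(0,1)$ there is a unique $x_t\in C$ with*

$$x_t=tf(x_t)+(1-t)\Pi(I-\theta_tF)Gx_t.\tag{3.5}$$

*Moreover, $\Omega\ne\emptyset$ if and only if $\limsup_{t\to0^+}\|x_t\|<\infty$. In that case $x_t$ converges strongly, as $t\to0^+$, to the unique point $Q(f)\in\Omega$ satisfying*

$$\langle(I-f)Q(f),J(Q(f)-p)\rangle\le0\qquad\text{for all }p\in\Omega.\tag{3.6}$$

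*Restricted to constant mappings $f=u\in C$, the map $Q$ is then the unique sunny nonexpansive retraction of $C$ onto $\Omega$.*

*Proof* By Lemma 2.1, $I-\theta_tF=(1-\theta_t)I+\theta_t(I-F)$ is nonexpansive. So (3.5) is the fixed point equation of a $(1-t(1-\rho))$-contraction of $C$, and it has a unique solution.

Since $\Pi x_t=x_t$, equation (3.5) has the form (3.1) with

$$h=f,\qquad e_t=\frac{1-t}{t}\bigl(\Pi(I-\theta_tF)Gx_t-Gx_t\bigr).$$

The mapping $FG$ is Lipschitz, so $\|FGx\|\le L(1+\|x\|)$ on $C$ for some $L$. Hence $\|e_t\|\le L(\theta_t/t)(1+\|x_t\|)$. Proposition 3.1 now gives everything except the last assertion.

For that assertion, $Qu$ is characterized in $\Omega$ by $\langle Qu-u,J(Qu-p)\rangle\le0$ for all $p\in\Omega$. This gives $Qu=u$ for $u\in\Omega$. Replacing $u$ by $Qu+s(u-Qu)\in C$, with $s\ge0$, multiplies the vector $Qu-u$ by $s$, so $Q$ is sunny. Adding the inequalities for $u$ and $u'$ gives

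$$\|Qu-Qu'\|^2\le\langle u-u',J(Qu-Qu')\rangle,$$

so $Q$ is nonexpansive. By the argument for Lemma 2.1(i), any sunny nonexpansive retraction of $C$ onto $\Omega$ satisfies the same characterization, and hence equals $Q$. □

**Theorem 3.2** *Assume* (H), *$\alpha+\lambda>1$ and $\Omega\ne\emptyset$. For each $t\in(0,1)$ there is a unique $x_t\in C$ with $x_t=\Pi(I-tF)Gx_t$. As $t\to0^+$, it converges strongly to the unique $\tilde x\in\Omega$ with*

$$\langle F\tilde x,J(p-\tilde x)\rangle\ge0\qquad\text{for all }p\in\Omega.\tag{3.7}$$

*Proof* By Lemma 2.1, $h=(I-F)G$ is a contraction from $C$ into $X$, and $(I-tF)G=th+(1-t)G$. So $x_t$ exists, is unique, and satisfies (3.1) with $e_t=0$. For $q\in\Omega$ we have $q-h(q)=Fq$, so (3.2) is (3.7). Apply Proposition 3.1. □

## 4 Explicit iterative schemes

The two explicit schemes also share one convergence argument.

**Proposition 4.1** *Assume* (H) *and $\Omega\ne\emptyset$. Let $h:C\to X$ be a $\rho$-contraction and let $q\in\Omega$ solve* (3.2). *Let $t_n,b_n\in[0,1]$ satisfy $t_n\to0$ and $\sum(1-b_n)t_n=\infty$. Suppose that $x_0\in C$ and*

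$$x_{n+1}=b_nx_n+(1-b_n)v_n,\qquad v_n=\Pi\bigl(t_nh(x_n)+(1-t_n)Gx_n+t_ne_n\bigr),$$

*where $\|e_n\|\le\varepsilon_n(1+\|x_n\|)$ and $\varepsilon_n\to0$. Then $\{x_n\}$ is bounded and $v_n-Gx_n\to0$. If also $x_n-Gx_n\to0$, then $x_n\to q$.*

*Proof* Put $\delta=1-\rho$ and $w=h(q)-q$. The vector $t_n(h(x_n)-h(q))+(1-t_n)(Gx_n-q)$ has norm at most $(1-\delta t_n)\|x_n-q\|$. So Lemma 2.1(i) gives

$$\|v_n-q\|^2\le(1-\delta t_n)\|x_n-q\|\,\|v_n-q\|+t_n\langle w+e_n,J(v_n-q)\rangle.\tag{4.1}$$

Let $M=\|w\|+1+\|q\|$. Once $\varepsilon_n\le\delta/2$, (4.1) implies $\|v_n-q\|\le(1-\delta t_n/2)\|x_n-q\|+t_nM$. Therefore $\|x_{n+1}-q\|\le\max\{\|x_n-q\|,2M/\delta\}$ for large $n$. Thus $\{x_n\}$ is bounded, $e_n\to0$, and

$$\|v_n-Gx_n\|\le t_n\|h(x_n)-Gx_n+e_n\|\to0.$$

Now suppose $x_n-Gx_n\to0$. Then $v_n-x_n\to0$, so $\{v_n\}$ is almost fixed. Let $z_t$ be the fixed point of the contraction $\Pi(th+(1-t)G)$. For each fixed $t$, (3.3) with $y=v_n$ and $e_t=0$ gives

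$$\limsup_n\langle h(z_t)-z_t,J(v_n-z_t)\rangle\le0.$$

By Proposition 3.1, $z_t\to q$. Since $J$ is uniformly continuous on bounded sets, this pairing tends to $\langle w,J(v_n-q)\rangle$ as $t\to0^+$, uniformly in $n$. Hence $\limsup_n\langle w+e_n,J(v_n-q)\rangle\le0$.

Finally, apply $2ab\le a^2+b^2$ in (4.1) and use the convexity of $\|\cdot\|^2$. With $a_n=\delta(1-b_n)t_n$, we get

$$\|x_{n+1}-q\|^2\le(1-a_n)\|x_n-q\|^2+\frac{2a_n}{\delta}\langle w+e_n,J(v_n-q)\rangle.$$

Lemma 2.4 gives $x_n\to q$. □

**Algorithm 4.1** ([3]) Given a $\rho$-contraction $f:C\to C$, a point $x_0\in C$, and parameters $\beta_n\in(0,1)$ and $\gamma_n\in[0,1)$, set

$$x_{n+1}=\beta_nf(x_n)+(1-\beta_n)\Pi(I-\gamma_nF)Gx_n.$$

**Theorem 4.1** *Assume* (H), *$\Omega\ne\emptyset$, and*

(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$\gamma_n/\beta_n\to0$;*

(iii) *$\sum|\beta_n-\beta_{n-1}|<\infty$ or $\beta_{n-1}/\beta_n\to1$.*

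*Then the sequence of Algorithm 4.1 converges strongly to the point $Q(f)$ of Theorem 3.1.*

*Proof* Write $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Gx_n+\beta_ne_n$. As in Theorem 3.1, $\|e_n\|\le L(\gamma_n/\beta_n)(1+\|x_n\|)$. Proposition 4.1 applies with $h=f$, $t_n=\beta_n$ and $b_n=0$. So $\{x_n\}$ is bounded, $e_n\to0$ and $x_{n+1}-Gx_n\to0$.

Subtracting consecutive equations gives

$$\|x_{n+1}-x_n\|\le\bigl(1-(1-\rho)\beta_n\bigr)\|x_n-x_{n-1}\|+M'|\beta_n-\beta_{n-1}|+\beta_n\|e_n-e_{n-1}\|,$$

where $M'=\sup_n\|f(x_n)-Gx_n+e_n\|<\infty$. The last term is $o(\beta_n)$. By (iii), the middle term is summable or $o(\beta_n)$. Lemma 2.4 gives $x_{n+1}-x_n\to0$. Hence $x_n-Gx_n\to0$, and Proposition 4.1 yields $x_n\to Q(f)$. □

The further condition on $|\gamma_n-\gamma_{n-1}|$ in [3, Theorem 4.1] is therefore unnecessary.

**Algorithm 4.2** ([3]) Given $x_0\in C$ and parameters $t_n,\beta_n\in[0,1]$, set

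$$x_{n+1}=\beta_nx_n+(1-\beta_n)\Pi(I-t_nF)Gx_n.$$

**Theorem 4.2** *Assume* (H), *$\alpha+\lambda>1$, $\Omega\ne\emptyset$, and*

(i) *$t_n\to0$ and $\sum t_n=\infty$;*

(ii) *$0<\liminf\beta_n\le\limsup\beta_n<1$.*

*Then the sequence of Algorithm 4.2 converges strongly to the unique solution $\tilde x\in\Omega$ of* (3.7).

*Proof* Use Proposition 4.1 with $h=(I-F)G$, $b_n=\beta_n$ and $e_n=0$. It shows that $\{x_n\}$ is bounded and that $x_{n+1}=\beta_nx_n+(1-\beta_n)Gx_n+o(1)$. Lemma 2.5 gives $x_n-Gx_n\to0$, so $x_n\to\tilde x$ by the same proposition. □
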